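# The trade-off between size and Wasserstein accuracy for surrogates of log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many scalable Bayesian methods replace the data by a small surrogate of the posterior and then sample from the surrogate. We ask how large a surrogate must be to reach a given Wasserstein accuracy. We prove that every log-concave distribution on $\mathbb R^d$ with total variance $v$ lies within 2-Wasserstein distance $\sqrt{v/3}/k$ of the image of a standard Gaussian under a polynomial map of degree $k$. The proof rests on a sharp, dimension-free bound on the second derivatives of the optimal transport map. We then show that no other kind of surrogate does much better. For log-concave distributions with second moment at most $d$, and a budget of $S$ bits with $d\le S\le e^{cd}$, the best worst-case error is $\sqrt d/\log S$ up to a factor $O(\log d)$. When the condition number is bounded, we determine it up to a factor $O(\log\log S)$. The same bounds hold for estimation from $S$ independent samples. In particular, under this normalization, constant Wasserstein accuracy takes $\exp(\tilde\Theta(\sqrt d))$ bits or samples in general, and $\exp(\tilde\Theta(d^{1/3}))$ for bounded condition number. We bound the size of the surrogate and the cost of sampling from it, but not the time needed to construct it.

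## 1. Introduction

Sampling from a posterior is expensive when every step of the sampler reads all of the data. A common remedy is to compress the data once and run a sampler that uses only the compressed form. Laplace approximations, polynomial approximations of the likelihood [2], coresets [3] and transport maps [4] all work this way. The cost per sample then depends on the size of the surrogate, and the price is a bias in the distribution being sampled.

Huggins and Zou [1] developed Wasserstein bounds for such biases and asked which approximation is most accurate for a given budget. Their main example is a generalized linear model with $N$ observations and $d$ parameters, in which the Langevin drift is replaced by its linearization at the mode. Under smoothness and strong concavity, they bound the squared bias by $\tilde O(d^3/N^2)$. This is small compared with the posterior variance, which is of order $d/N$, when $N\gg d^2$. They point to higher-order approximations as a next step.

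Two questions follow. Do higher-order surrogates help when the posterior is far from Gaussian, is not smooth, or is supported on a convex set? And could a different surrogate of the same size be much more accurate?

**Our contributions.** We answer both questions for log-concave posteriors. Polynomial maps of degree $k$ achieve relative error $O(1/k)$ for every log-concave target, uniformly in the dimension and the data (Theorem 3.1). The rate improves to $O(k^{-3/2})$ when the condition number is bounded (Theorem 3.4). For budgets between $d$ and $e^{cd}$ bits, these rates are optimal among all surrogates up to logarithmic factors (Theorem 5.1). The same bounds give the minimax Wasserstein risk of estimating a log-concave distribution from samples (Theorem 6.1). For second moment at most $d$, error $\epsilon\sqrt d$ needs only $d^{O(1/\epsilon)}$ samples, and constant error needs subexponentially many.

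**Paper outline.** Section 2 sets up notation. Section 3 states the approximation theorems, and Section 4 explains the ideas behind the proofs. Section 5 gives the trade-off between size and accuracy, and Section 6 extends it to estimation. Section 7 discusses related work and what remains open. Full proofs are in the Appendix.

## 2. Transport maps and preliminaries

Let $\gamma$ be the standard Gaussian distribution, and write $\mu(f)=\int f\,d\mu$. The norm $\|\cdot\|$ is Euclidean for vectors and Hilbert–Schmidt for matrices and tensors. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

**Definition.** For $p\in\{1,2\}$, the *Wasserstein distance* $W_p(\pi,\tilde\pi)$ is the infimum of $(\mathbb E\|X-\tilde X\|^p)^{1/p}$ over couplings of $X\sim\pi$ and $\tilde X\sim\tilde\pi$.

We have $W_1\le W_2$. The metric $W_1$, which is the one used in [1], also equals the supremum of $\pi(f)-\tilde\pi(f)$ over 1-Lipschitz $f$. Our upper bounds hold in $W_2$ and our lower bounds hold in $W_1$.

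**Assumption 2.A (Log-concavity).** The target $\pi$ has a density proportional to $e^{-U}$, where $U:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex.

**Assumption 2.B (Bounded condition number).** In addition, $U\in C^2(\mathbb R^d)$ and $I\preceq\nabla^2U\preceq\kappa I$.

By Brenier's theorem [5], there is a convex function $\varphi$ whose gradient $T=\nabla\varphi$ maps $\gamma$ to $\pi$. Expand $T=\sum_{j\ge0}T_j$ in $L^2(\gamma)$, where the coordinates of $T_j$ are combinations of Hermite polynomials of total degree $j$. Put $a_j=\gamma(\|T_j\|^2)$. Then

$$
v:=\operatorname{tr}\operatorname{Cov}(\pi)=\sum_{j\ge1}a_j,\qquad
\gamma(\|\nabla^rT\|^2)=\sum_{j\ge r}j(j-1)\cdots(j-r+1)\,a_j. \tag{2.1}
$$

**Definition.** The *degree-$k$ surrogate* $\tilde\pi_k$ is the law of $T_{\le k}(Z)$, where $T_{\le k}=\sum_{j\le k}T_j$ and $Z\sim\gamma$.

The map $T_{\le k}$ has $d\binom{d+k}{k}$ coefficients. Once they are known, an independent draw from $\tilde\pi_k$ costs $O\big(d\binom{d+k}{k}\big)$ arithmetic operations. Equivalently, $\tilde\pi_k$ is the equilibrium law of $T_{\le k}(Z_t)$, where $Z_t$ is a standard Ornstein–Uhlenbeck process. For $k=1$ this is a Gaussian process with the same order of cost per step as the approximate chain in [1].

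## 3. Main results

Our first theorem needs nothing beyond log-concavity.

**Theorem 3.1 (Error of polynomial surrogates).** *If Assumption 2.A holds, then $T$ has two weak derivatives in $L^2(\gamma)$, and*

$$
3\,\gamma(\|\nabla^2T\|^2)\le\gamma(\|\nabla T\|^2). \tag{3.1}
$$

*Consequently, for every $k\ge1$,*

$$
W_2(\pi,\tilde\pi_k)\le\sqrt{\frac{v}{k(3k+2)}}. \tag{3.2}
$$

**Remark 3.2 (*Coherency of the error bound*).** Both sides of (3.2) are unchanged by translation and scale linearly under dilation. The theorem can also be applied after any invertible linear change of variables. Whitening gives a degree-$k$ surrogate with error at most $\sqrt{d/3}/k$ in the metric defined by the posterior covariance. This bound does not depend on the number of observations or on the design.

**Remark 3.3 (*Tightness of the error bound*).** The constant 3 in (3.1) is optimal in every dimension. For the exponential distribution, $h=T'$ is the Gaussian hazard rate, which satisfies $h'=h(h-x)$. Hence

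$$
(hh')'-xhh'=3(h')^2-h^2.
$$

The left side has Gaussian mean zero, so (3.1) is an equality. The same holds for products of exponentials. The rate $1/k$ in (3.2) cannot be improved uniformly in $d$ either: this follows from Theorem 5.1 and its proof, with $\log S$ proportional to $d$.

**Example.** Taking $k=1$ shows that every log-concave distribution is within $W_2$ distance $\sqrt{v/5}$ of a Gaussian. Quadratic maps give $\sqrt v/4$. These bounds apply to logistic and quantile regression with log-concave priors, to the Bayesian lasso with fixed noise level, and to the uniform distribution on any convex body.

A bounded condition number gives one more derivative.

**Theorem 3.4 (Error of polynomial surrogates, bounded condition number).** *If Assumption 2.B holds, then $\gamma(\|\nabla^3T\|^2)\le10\kappa^2d$. Consequently, for every $k\ge2$,*

$$
W_2(\pi,\tilde\pi_k)\le\kappa\sqrt{\frac{10d}{k^3-k}}. \tag{3.3}
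$$

## 4. Overview of analysis techniques

The drift $-\nabla U$ can be discontinuous or undefined, so we approximate the transport map instead. Its Jacobian $H=\nabla T$ solves the Monge–Ampère equation

$$
\log\det H=U(T)-\|x\|^2/2+\text{const}.
$$

Differentiating twice gives a matrix identity

$$
\mathcal LH=Q+H\,\nabla^2U(T)\,H-I.
$$

Here $\mathcal L$ generates a diffusion that is reversible for $\gamma$, and $Q\succeq0$ is quadratic in $\nabla H$.

We multiply by $H^2$, take the trace and integrate by parts. Convexity lets us discard the term containing $U$. What remains is a sum of squared third derivatives of $\varphi$, weighted by ratios of eigenvalues of $H$. Third derivatives are symmetric in their indices, so the weights can be averaged over permutations. The multiplier $H^2$ is chosen so that the averaged weight is at least 3 whatever the eigenvalues are. This gives (3.1), with no pointwise control of $H$.

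The second derivative is essential for the results below. A bound on $\nabla T$ alone gives error of order $\sqrt{d/k}$, so constant error would require degree of order $d$ and exponentially many coefficients. With (3.1), degree of order $\sqrt d$ suffices.

For the lower bounds we construct large, well-separated families of targets. In the general case, we restrict a Gaussian on $\mathbb R^m$ to an intersection of $e^{\Theta(m)}$ random slabs and take a product of $\lfloor d/m\rfloor$ copies. For bounded condition number, we perturb the Gaussian potential by a random degree-$k$ function of the direction $x/\|x\|$.

## 5. Application: computational–statistical trade-offs

Let $\mathcal P_d$ be the set of distributions that satisfy Assumption 2.A and $\pi(\|x\|^2)\le d$. It contains every isotropic log-concave distribution. Let $\mathcal P_{d,\kappa}$ be the subset that satisfies Assumption 2.B.

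We allow any method that encodes the target in $S$ bits and then samples using only those bits. Its output distribution is one of at most $2^S$ possibilities. The best achievable worst-case error on a class $\mathcal P$ is therefore

$$
\mathcal E_p(S,\mathcal P)=\inf_{\nu_1,\dots,\nu_{2^S}}\ \sup_{\pi\in\mathcal P}\ \min_iW_p(\pi,\nu_i).
$$

This covers Taylor drifts, coresets and neural samplers stored at finite precision, however long they are run. Define

$$
k_S=\frac{\log S}{\log(d/\log S)}.
$$

Up to constants, this is the largest polynomial degree that fits in $S$ bits.

**Theorem 5.1 (Trade-off between size and accuracy).** *Let $d\ge C$ and $d\le S\le e^{cd}$.*

1. *For general log-concave targets,*
$$
\frac{c\sqrt d}{\log S}\le\mathcal E_1(S,\mathcal P_d)\le\mathcal E_2(S,\mathcal P_d)\le\frac{C\sqrt d}{k_S}.
$$
*The lower bound already holds for logistic regression posteriors with a standard Gaussian prior, a known offset, unrestricted covariates and at most $S^C$ observations.*

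2. *For every $\kappa\ge3$,*
$$
\frac{c\sqrt d}{k_S^{3/2}\log(2k_S)}\le\mathcal E_1(S,\mathcal P_{d,\kappa})\le\mathcal E_2(S,\mathcal P_{d,\kappa})\le\frac{C\kappa\sqrt d}{k_S^{3/2}}.
$$

*Both upper bounds are attained by polynomial images of $\gamma$ that can be sampled in $O(S)$ operations.*

Two regimes are worth singling out.

For Wasserstein error 1, the required size is between $e^{c\sqrt d}$ and $e^{C\sqrt d\log d}$ in general. It is $\exp(\tilde\Theta(d^{1/3}))$ for fixed $\kappa\ge3$. By contrast, a small constant error in total variation requires $e^{cd}$ bits on $\mathcal P_d$ (Proposition B.1 with $m=d$).

For error $\epsilon\sqrt d$, with $\epsilon$ small and fixed and $d\to\infty$, size $d^{O(1/\epsilon)}$ always suffices. For fixed $\kappa\ge3$, the optimal size is $d^{\tilde\Theta(\epsilon^{-2/3})}$, where the tilde hides only a power of $\log(1/\epsilon)$. No polynomial budget achieves worst-case error $o(\sqrt d)$.

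## 6. Extension: estimation from samples

The same bounds hold when the target is unknown and we observe $n$ independent draws from it. Define the minimax risk

$$
\mathcal R_p(n,\mathcal P)=\inf_{\hat\pi}\ \sup_{\pi\in\mathcal P}\ \mathbb E\,W_p(\hat\pi,\pi),
$$

where the infimum is over all estimators, with no restriction on computation.

**Theorem 6.1 (Minimax Wasserstein risk).** *Let $d\ge C$, $d\le n\le e^{cd}$ and $\kappa\ge3$. Then*

$$
\frac{c\sqrt d}{\log n}\le\mathcal R_1(n,\mathcal P_d)\le\mathcal R_2(n,\mathcal P_d)\le\frac{C\sqrt d}{k_n}
$$

*and*

$$
\frac{c\sqrt d}{k_n^{3/2}\log(2k_n)}\le\mathcal R_1(n,\mathcal P_{d,\kappa})\le\mathcal R_2(n,\mathcal P_{d,\kappa})\le\frac{C\kappa\sqrt d}{k_n^{3/2}}.
$$

For comparison, the empirical distribution of $e^{o(d)}$ samples has error of order $\sqrt d$ even when $\pi=\gamma$.

## 7. Discussion

**Related Work.** El Moselhy and Marzouk [4] proposed representing posteriors by polynomial transport maps. Zech and Marzouk [6] prove approximation rates for triangular maps between analytic densities. PASS-GLM [2] approximates the likelihood by polynomials, with guarantees under conditions on the link function and the data. Theorem 3.1 assumes only log-concavity. The recent preprint [7] treats a different problem, the polynomial approximation of functions under a strongly log-concave measure.

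The closest analytic work is that of Kolesnikov [8], who obtains dimension-free Sobolev estimates by integrating the differentiated Monge–Ampère equation. Together with Caffarelli's contraction theorem [9], his estimate bounds $\gamma(\|\nabla^2T\|^2)$ by $d/\alpha$ when $\nabla^2U\succeq\alpha I$. This already gives a $1/k$ rate for such targets. Our inequality removes strong convexity, replaces $d/\alpha$ by the actual variance, and has the optimal constant. Using the symmetry of third derivatives to close such an estimate follows moment-map arguments for the thin-shell and Kannan–Lovász–Simonovits problems [10, 11, 12]. We do not use the results of those papers. The proof of Theorem 3.4 is an integrated form of Calabi's third-derivative computation [13], in the weighted Hessian geometry of [14].

Log-concave density estimation has mainly been studied in Hellinger and total variation distance, where the exponent of the rate is of order $1/d$ [15, 16]. The same is true of Wasserstein estimation of densities of fixed smoothness [17]. Klivans, O'Donnell and Servedio [18] showed that learning convex sets under a Gaussian takes $\exp(\tilde\Theta(\sqrt d))$ samples, and [19] extends their approach to Gaussians truncated to sets of constant mass. Our targets may be nearly singular with respect to every Gaussian. Our lower bounds adapt Nazarov's random polytopes [20] and the second-moment method for spin glasses [21]. The estimator uses the testing method of Le Cam and Birgé [22].

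**Conclusion.** Log-concavity alone guarantees that polynomial surrogates converge at a dimension-free rate. Over the budgets considered here, their worst-case accuracy is optimal for their size up to logarithmic factors. Two questions remain open. First, the bounds in Theorem 5.1(1) differ by a factor $\log(d/\log S)$. For fixed relative error $\epsilon$, we locate the exponent of $d$ for general log-concave targets only between $\tilde\Omega(\epsilon^{-2/3})$ and $O(\epsilon^{-1})$. Second, we do not know whether surrogates with the accuracy of (3.2) can be constructed in time polynomial in their size.

## Appendix A. Proofs of the main results in Section 3

Call $\pi$ *regular* if $U$ is smooth and $\alpha I\preceq\nabla^2U\preceq\beta I$ for some $0<\alpha\le\beta<\infty$. We use two standard facts.

- If $\pi$ is regular, then $\varphi$ is smooth [23] and $\beta^{-1/2}I\preceq\nabla^2\varphi\preceq\alpha^{-1/2}I$ [9, 24].
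- If $W_2(\pi_n,\pi)\to0$, then the Brenier maps from $\gamma$ converge in $L^2(\gamma)$. They converge in probability by [25, Corollary 5.23], and their $L^2$ norms converge.

Every log-concave $\pi$ is a $W_2$ limit of regular distributions: convolve with $\mathcal N(0,\eta I)$, multiply by $e^{-\eta\|x\|^2/2}$, normalize, and let $\eta\to0$. Under Assumption 2.B, we instead convolve $U$ with $\mathcal N(0,\eta I)$. This preserves the Hessian bounds and changes $U$ uniformly by at most $\kappa\eta d/2$. In both cases $v$ and each $a_j$ converge. By Fatou's lemma, it suffices to prove the bounds on weighted sums of the $a_j$ for regular $\pi$.

For regular $\pi$, write $H=\nabla^2\varphi$ and use subscripts on $\varphi$ for partial derivatives. Derivatives of $U$ are evaluated at $T(x)$. Define

$$
Q_{ij}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH),\qquad
\mathcal Lf=\operatorname{tr}(H^{-1}\nabla^2f)-\nabla U\cdot\nabla f.
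$$

**Lemma A.1 (Generator identities).** *For regular $\pi$, we have, entry by entry,*

$$
\mathcal LH=Q+H\nabla^2U\,H-I. \tag{A.1}
$$

*If $f$ and $g$ are smooth and $g$ has compact support, then $\gamma(g\mathcal Lf)=-\gamma(\nabla g\cdot H^{-1}\nabla f)$.*

*Proof.* Differentiating the Monge–Ampère equation once gives

$$
\operatorname{tr}(H^{-1}\partial_iH)=(H\nabla U)_i-x_i. \tag{A.2}
$$

Differentiating again gives (A.1). By the symmetry of $\varphi_{ijl}$ and (A.2),

$$
\sum_i\partial_i(H^{-1})_{ij}=-(H^{-1}\nabla\log\det H)_j=(H^{-1}x-\nabla U)_j.
$$

Thus $\mathcal Lf=e^{\|x\|^2/2}\operatorname{div}(e^{-\|x\|^2/2}H^{-1}\nabla f)$, which proves the second claim. ∎

*Proof of Theorem 3.1.* Let $\pi$ be regular. Let $\chi(x)=\chi_0(x/R)$, where $\chi_0$ is smooth, compactly supported, $[0,1]$-valued and equal to 1 near the origin. Multiply (A.1) by $\chi^2H^2$, take the trace and integrate. Since $\operatorname{tr}(H^4\nabla^2U)\ge0$, Lemma A.1 gives

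$$
\gamma(\chi^2\Psi)\le\gamma(\|H\|^2)+\frac KR\,\gamma(\chi^2\|\nabla H\|^2)^{1/2}, \tag{A.3}
$$

where

$$
\Psi=\operatorname{tr}(H^2Q)+\sum_{i,j}\nabla(H^2)_{ij}\cdot H^{-1}\nabla H_{ij}.
$$

The last term of (A.3) bounds the contribution of $\nabla\chi$. The constant $K$ does not depend on $R$, because $H$ and $H^{-1}$ are bounded.

At a given point, choose orthonormal coordinates in which $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. There $\partial_l(H^2)_{ij}=(\lambda_i+\lambda_j)\varphi_{ijl}$, so

$$
\Psi=\sum_{i,j,l}\varphi_{ijl}^2\left(\frac{\lambda_i^2}{\lambda_j\lambda_l}+\frac{\lambda_i}{\lambda_l}+\frac{\lambda_j}{\lambda_l}\right).
$$

Since $\varphi_{ijl}$ is symmetric, each of the three ratios may be replaced by its average over the cyclic permutations of $(i,j,l)$. For each ratio, the product over these permutations is 1. Its average is therefore at least 1, by the arithmetic–geometric mean inequality. Hence $\Psi\ge3\|\nabla H\|^2$.

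Substituting into (A.3) shows that $\gamma(\chi^2\|\nabla H\|^2)$ stays bounded as $R\to\infty$. Passing to the limit proves (3.1) for regular $\pi$.

By (2.1), this says $\sum_j3j(j-1)a_j\le\sum_jja_j$, which rearranges to

$$
\sum_{j\ge1}(j-1)(3j-1)\,a_j\le v. \tag{A.4}
$$

The coefficients are nonnegative, so (A.4) passes to every log-concave $\pi$. It then implies that $T$ has two weak derivatives in $L^2(\gamma)$ and satisfies (3.1). Finally, coupling $T(Z)$ with $T_{\le k}(Z)$ gives

$$
W_2^2(\pi,\tilde\pi_k)\le\sum_{j>k}a_j\le\frac v{k(3k+2)}.\qquad\blacksquare
$$

*Proof of Theorem 3.4.* We may assume that $U$ is smooth, so that $\kappa^{-1/2}I\preceq H\preceq I$. Give $\mathbb R^d$ the Riemannian metric $H$. Write $D$ for its Levi-Civita connection and $|\cdot|$ for its tensor norms. Since $H\preceq I$, these dominate the Euclidean norms of covariant tensors.

Let $A$ be the symmetric 3-tensor with Euclidean components $\varphi_{ijl}$. We also view it as a one-form with self-adjoint matrix values $A_i=H^{-1}\partial_iH$. The Christoffel matrices are $A_i/2$. Since $\partial_iA_j-\partial_jA_i=-[A_i,A_j]$, the curvature operators are

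$$
R_{ij}=-\tfrac14[A_i,A_j].
$$

The density of $\gamma$ with respect to Riemannian volume is proportional to $e^{-P}$, where $P=\frac12\|x\|^2+\frac12\log\det H$. Up to a constant, $P$ also equals $\frac14\|x\|^2+\frac12U(T)$.

At a given point, make a linear change of coordinates so that the coordinate frame is orthonormal for the metric. Then $Q_{ij}=\langle A_i,A_j\rangle$ and

$$
D_lA_{ijm}=\varphi_{ijml}-\tfrac12\sum_s(A_{lis}A_{sjm}+A_{ljs}A_{sim}+A_{lms}A_{sij}). \tag{A.5}
$$

In particular, $DA$ is fully symmetric. Let $E$ and $F$ be the covariant 2-tensors whose components in the original coordinates are $I$ and $H\nabla^2U\,H$. Both are positive semidefinite. Tracing the curvature and using (A.2) gives

$$
\mathrm{Ric}_{ij}=\tfrac14Q_{ij}-\tfrac14\sum_sA_{ijs}\operatorname{tr}A_s,\qquad
D^2_{ij}P=\tfrac12(E+F)_{ij}+\tfrac14\sum_sA_{ijs}\operatorname{tr}A_s.
$$

Hence $\mathrm{Ric}+D^2P\succeq Q/4$, as in [14].

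Write $\operatorname{div}_\gamma\xi=\sum_i(D_i\xi_i-\xi_i\,\partial_iP)$ for the weighted divergence. Tracing (A.5) and using (A.1) and (A.2) gives $\operatorname{div}_\gamma A=F-E$. In the original coordinates,

$$
|\operatorname{div}_\gamma A|=\|H^{1/2}\nabla^2U\,H^{1/2}-H^{-1}\|\le\kappa\sqrt d,
$$

because both matrices lie between $0$ and $\kappa I$.

Now consider the vector field

$$
\xi_i=\sum_j\langle A_j,D_jA_i\rangle-\langle A_i,\operatorname{div}_\gamma A\rangle.
$$

Commuting covariant derivatives and using the symmetry of $DA$ gives

$$
\operatorname{div}_\gamma\xi=|DA|^2-|\operatorname{div}_\gamma A|^2+\langle\mathrm{Ric}+D^2P,\,Q\rangle+\sum_{i,j}\langle[R_{ij},A_i],A_j\rangle.
$$

The last sum equals $\frac14\sum_{i,j}|[A_i,A_j]|^2\ge0$. With $G^2=|DA|^2+\frac14|Q|^2$, we obtain

$$
\operatorname{div}_\gamma\xi\ge G^2-\kappa^2d,\qquad|\xi|\le|A|\,(G+\kappa\sqrt d).
$$

Integrating against the cutoff $\chi^2$ from the previous proof yields

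$$
\gamma(\chi^2G^2)\le\kappa^2d+\frac KR\,\gamma(|A|^2)^{1/2}\left(\gamma(\chi^2G^2)^{1/2}+\kappa\sqrt d\right).
$$

Here $\gamma(|A|^2)<\infty$, by Theorem 3.1 and the lower bound on $H$. Letting $R\to\infty$ gives $\gamma(G^2)\le\kappa^2d$.

Each of the three quadratic tensors in (A.5) has norm $|Q|$. Therefore

$$
\|\nabla^4\varphi\|\le|DA|+\tfrac32|Q|\le\sqrt{10}\,G.
$$

By (2.1), $\sum_jj(j-1)(j-2)a_j\le10\kappa^2d$. This passes to the limit of the approximation and gives both claims. ∎

## Appendix B. Analysis of the computational–statistical trade-off

Both lower-bound constructions use the following selection step. Draw $J$ independent random objects. Suppose that each is *good* with probability at least $3/4$, and that each ordered pair *fails* with probability at most $1/(4J^2)$. By Markov's inequality and a union bound, there is an outcome with at least $J/2$ good objects and no failing pair.

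**Proposition B.1 (Separated truncated Gaussians).** *For $m\ge C$, there are at least $\exp(e^{cm})$ sets $K_i\subset\mathbb R^m$, each an intersection of at most $e^{Cm}$ symmetric slabs of a common width, with the following properties.*

1. *$\gamma(K_i)\ge e^{-Cm}$.*
2. *For $i\ne j$, the distribution $\nu_i=\gamma(\cdot\mid K_i)$ gives mass at least $c$ to the points at distance at least $1/(2\sqrt m)$ from $K_j$.*

*Proof.* Let $\theta$ be uniform on the unit sphere and put $q(t)=\mathbb P(|\theta\cdot e_1|>t)$. The density of $|\theta\cdot e_1|$ is proportional to $(1-t^2)^{(m-3)/2}$. Its logarithmic derivative is at most $-cm$ on $[1/4,1)$ and at least $-Cm$ on $[0,7/8]$. Hence

$$
cm\le-q'/q\le Cm\ \text{ on }[1/4,3/4],\qquad e^{-Cm}\le p:=q(1/2)\le e^{-cm}. \tag{B.1}
$$

Set $r=\sqrt m/2$, $\Delta=r/m$ and $M=\lfloor1/(2p)\rfloor$. For independent uniform directions $\theta_l$, define

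$$
K=\{x:|\theta_l\cdot x|\le r/2\text{ for }l=1,\dots,M\}.
$$

*The mass of $K$.* Let $f$ be the density of $\|Z\|$ for $Z\sim\gamma$, and put $w=f(r)\Delta$. The derivative $(\log f)'(t)=(m-1)/t-t$ is at least $\sqrt m$ for $t\le r$, and at most $4\sqrt m$ for $t\ge r/2$. So, with $\Sigma=\{r-\Delta\le\|x\|\le r\}$,

$$
\gamma(\|x\|\le r)\le2w,\qquad\gamma(\Sigma)\ge e^{-2}w,\qquad f(r+s\Delta)\le e^{2s}f(r)\quad(s\ge0).
$$

Also $w\ge e^{-Cm}$, since $\gamma(\|x\|\le r)\ge2^{-m}\gamma(\|x\|\le2r)\ge c\,2^{-m}$.

By (B.1), a point of norm $r+s\Delta$ with $0\le s\le m$ lies outside a random slab with probability at least $pe^{cs}$. Since $Mp\ge1/4$,

$$
\mathbb E\,\gamma(K)\le2w+w\int_0^me^{2s}\exp(-e^{cs}/4)\,ds+\exp(-e^{cm}/4)\le C_1w.
$$

Call $K$ good if $\gamma(K)\le4C_1w$. This has probability at least $3/4$.

*Separation.* Let $K'$ be an independent copy with directions $\theta'_l$, and define

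$$
Y=\gamma\Big(x\in K,\ \max_l|\theta_l'\cdot x|>r/2+\Delta\ \Big|\ x\in\Sigma\Big).
$$

Fix $x\in\Sigma$. It lies in $K$ with probability at least $1-Mp\ge1/2$. Each event $|\theta'_l\cdot x|>r/2+\Delta$ has probability at least $q(1/2+2/m)\ge cp$. Therefore $\mathbb EY\ge2c_1$ for a universal $c_1>0$.

By rotation invariance, the complement of any one slab covers at most a fraction $p$ of $\Sigma$. Changing one of the $2M$ directions thus changes $Y$ by at most $p$. McDiarmid's inequality gives

$$
\mathbb P(Y\le c_1)\le\exp(-2c_1^2/p).
$$

Apply the selection step with $J=\lceil\exp(c_1^2/(2p))\rceil$, where a pair fails if $Y\le c_1$. Every point counted by $Y$ is at distance at least $\Delta=1/(2\sqrt m)$ from $K'$. For each selected pair, these points have Gaussian mass at least $c_1e^{-2}w$, while $\gamma(K)\le4C_1w$. Both properties follow. ∎

**Proposition B.2 (Separated well-conditioned targets).** *Let $d\ge C$ and $6\le k\le d/3$. Then $\mathcal P_{d,3}$ contains at least $\exp((d/k)^{k/4})$ distributions whose pairwise $W_1$ distances are at least $c\sqrt d/(k^{3/2}\log k)$. Each has density at most $e^d$ with respect to $\mathcal N(0,I/2)$.*

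*Proof.* Let $G\in(\mathbb R^d)^{\otimes k}$ have independent standard Gaussian entries. Write $u(x)=x/\|x\|$ and $h(x)=\langle G,u(x)^{\otimes k}\rangle$.

*Derivative bounds.* For unit vectors $x$ and $y$, the curve

$$
z(t)=\frac{x+ty}{\sqrt{1+2t\,x\cdot y+t^2}}
$$

is holomorphic for $|t|\le1/4$ and satisfies $\sum_iz_i(t)^2=1$. Its squared Hermitian norm is therefore $1+2\|\operatorname{Im}z(t)\|^2\le1+C|t|^2$. So $\|z(t)^{\otimes k}\|\le C$ when $|t|\le1/(4\sqrt k)$.

By Cauchy's estimate and polarization, derivatives of $h$ of order $j\le3$, taken at a unit vector in unit directions, have standard deviation at most $Ck^{j/2}$. For $j\le2$, consider the Gaussian process $k^{-j/2}\nabla^jh(x)[y,\dots,y]$, indexed by pairs of unit vectors. It has bounded variance and is $C\sqrt k$-Lipschitz into $L^2$. Its covering numbers at scale $\eta\le1$ are at most $(C\sqrt k/\eta)^{2d}$. Dudley's entropy bound gives

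$$
\mathbb E\sup_{\|x\|=1}\|\nabla^jh(x)\|_{\rm op}\le Ck^{j/2}\sqrt{d\log k},\qquad j=0,1,2.
$$

Choose a smooth radial function $\chi$ with values in $[0,1]$ that vanishes for $\|x\|\le\sqrt d/4$, equals 1 for $\|x\|\ge\sqrt d/2$, and satisfies $\|\nabla^j\chi\|_{\rm op}\le Cd^{-j/2}$ for $j\le2$. Set

$$
b=\frac{c_2d}{k^2\log k},\qquad F_G=\sqrt b\,\chi h,\qquad\nu_G\propto e^{F_G}\gamma.
$$

The function $h$ is homogeneous of degree zero. So, for a small enough constant $c_2$, with probability at least $0.9$,

$$
\sup_x\|\nabla^jF_G(x)\|_{\rm op}\le\tfrac12(d/k)^{1-j/2},\qquad j=0,1,2. \tag{B.2}
$$

*Second moments.* Let $\bar\gamma\propto e^{b\chi^2/2}\gamma$. This distribution is rotation invariant, and $\bar\gamma(\chi^2)\ge\gamma(\chi=1)\ge0.9$. Put $w=\exp(F_G-b\chi^2/2)$ and define

$$
Z=\bar\gamma(w),\qquad Y=\bar\gamma(F_Gw),\qquad M=\bar\gamma(w\chi u^{\otimes k}).
$$

Then $\nu_G=w\bar\gamma/Z$, $\mathbb EZ=1$ and $\mathbb EY=b\bar\gamma(\chi^2)\ge0.9b$.

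Let $x,x'$ be independent draws from $\bar\gamma$, and let $\rho=u(x)\cdot u(x')$. The even moments of $\rho$ are at most those of $\mathcal N(0,1/d)$. Since $b\le d/8$, the Cauchy–Schwarz inequality gives

$$
q:=\mathbb E\big[|\rho|^ke^{b\rho^2}\big]\le2(k/d)^{k/2}\le2(6/d)^3.
$$

For fixed $x,x'$, the covariance of $F_G(x)$ and $F_G(x')$ is $s=b\chi(x)\chi(x')\rho^k$. Gaussian integration over $G$ gives

$$
\mathbb E[w(x)w(x')]=e^s,
$$

$$
\mathbb E[F_G(x)F_G(x')w(x)w(x')]=\big((b\chi(x)^2+s)(b\chi(x')^2+s)+s\big)e^s.
$$

Averaging over $x,x'$ and using $|s|\le b|\rho|^k$, we get

$$
\operatorname{Var}Z\le bq,\qquad\operatorname{Var}Y\le(b^3+3b^2+b)q,\qquad\mathbb E\|M\|^2\le q.
$$

Because $c/(d\log d)\le b\le d$, both $\operatorname{Var}Z$ and $b^{-2}\operatorname{Var}Y$ tend to zero as $d\to\infty$, uniformly in $k$. Call $G$ good if (B.2) holds, $1/2\le Z\le3/2$, $Y\ge3b/4$ and $\|M\|^2\le10q$. For large $d$ this has probability at least $3/4$.

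*Separation.* If $G$ is good, then $\nu_G(F_G)=Y/Z\ge b/2$. Now condition on a good tensor $G'$, with associated quantities $Z'$ and $M'$, and let $G$ be independent of it. Then

$$
\nu_{G'}(F_G)=\sqrt b\,\langle G,M'\rangle/Z'
$$

is a centered Gaussian with variance at most $40bq$. Say that the pair fails if $G'$ is good and $\nu_{G'}(F_G)>b/4$. This has probability at most $\exp(-b/(1280q))$.

Apply the selection step with $J=\lceil\exp(b/(4000q))\rceil$. We have $b/q\ge c(d/k)^{k/2}/(d\log d)$ and $(d/k)^{k/4}\ge(d/6)^{3/2}$. Hence $\log(J/2)\ge(d/k)^{k/4}$ for large $d$. For two selected tensors, using $F_G$ as a test function gives

$$
W_1(\nu_G,\nu_{G'})\ge\frac{b/4}{\sqrt{d/k}}=\frac{c\sqrt d}{k^{3/2}\log k}.
$$

Finally, scale all the distributions by $1/\sqrt2$. By (B.2), their potentials satisfy $I\preceq\nabla^2U\preceq3I$, and the density bound holds. Since $\nabla U(0)=0$, integration by parts gives $\mathbb E\|X\|^2\le\mathbb E[X\cdot\nabla U(X)]=d$. ∎

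*Proof of Theorem 5.1.* Write $\ell=\log S$ and $\Lambda=\log(d/\ell)$, so that $k_S=\ell/\Lambda\ge1$. We may assume that $\Lambda$ exceeds any given constant, by taking $c$ small.

*Upper bounds.* Let $k=\lfloor k_S/C_2\rfloor$ for a large constant $C_2$. If $k<2$, the point mass at zero has error at most $\sqrt d$, which suffices. Otherwise put $B=\binom{d+k}k$. Then

$$
\log B\le k\log\frac{2ed}k\le\frac{\ell}{C_2\Lambda}\big(\Lambda+\log\Lambda+\log(2eC_2)\big)\le\frac\ell4.
$$

In the orthonormal Hermite basis, $T_{\le k}$ has $dB$ coefficients, each of absolute value at most $\sqrt d$. Round them to multiples of $k^{-2}B^{-1/2}$. This changes the map by at most $\sqrt d/k^2$ in $L^2(\gamma)$. Storage takes $O(dB\log B)$ bits, which is at most $B^4\le S$ for large $d$. Evaluation takes $O(dB)$ operations. Theorems 3.1 and 3.4 now give both upper bounds.

*Lower bounds.* If a class contains more than $2^S$ distributions at pairwise $W_1$ distance at least $\delta$, then $\mathcal E_1\ge\delta/2$.

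For part 1, apply Proposition B.1 with $m=\lceil C\ell\rceil\le d$, so that there are more than $2^S$ sets. Let $L=\lfloor d/m\rfloor$. Let $\pi_i$ be the product of $L$ copies of $\nu_i$ and a standard Gaussian on the remaining coordinates. This is a Gaussian restricted to a convex set containing zero. Such a restriction decreases the radius along every ray, so $\pi_i\in\mathcal P_d$.

Writing $x^{(l)}$ for the blocks of $x$, the function

$$
x\mapsto L^{-1/2}\sum_{l=1}^L\operatorname{dist}(x^{(l)},K_j)
$$

is 1-Lipschitz and vanishes $\pi_j$-almost surely. Hence

$$
W_1(\pi_i,\pi_j)\ge c\sqrt{L/m}\ge c\sqrt d/\log S.
$$

Each $\pi_i$ is defined by at most $de^{Cm}\le S^C$ constraints of the form $\pm\theta\cdot x\le r/2$. Replace the indicator of each constraint by the logistic likelihood

$$
\big(1+\exp(\lambda(\pm\theta\cdot x-r/2))\big)^{-1}.
$$

The result is a logistic regression posterior with prior $\gamma$, covariates $\mp\lambda\theta$ and offset $\lambda r/2$. It is symmetric and 1-strongly log-concave, so it lies in $\mathcal P_d$. By dominated convergence it tends to $\pi_i$ in $W_1$ as $\lambda\to\infty$. The family is finite, so one value of $\lambda$ preserves half of the separation for all pairs.

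For part 2, apply Proposition B.2 with $k=\lceil8k_S\rceil$. Then $8\le k\le9\ell\le d/3$ and $\log(d/k)\ge\Lambda/2$. So $(d/k)^{k/4}\ge S$, and the family has more than $2^S$ members. ∎

## Appendix C. Proof of the estimation bounds

*Proof of Theorem 6.1.*

*Lower bounds.* Use the truncated Gaussian family and the well-conditioned family from the preceding proof, with $S=n^3$. In each family, all members have density at most $e^{Cd}$ with respect to one Gaussian. The mutual information between a uniformly chosen member and $n$ samples is therefore at most $Cdn\le Cn^2$. Each family has more than $2^{n^3}$ members. By Fano's inequality, every rule for identifying the member errs with probability at least $1/2$. The minimax risk is thus at least a quarter of the separation. Since $k_{n^3}\le Ck_n$, both lower bounds follow.

*Upper bounds.* If $n<d^{26}$, then $k_n\le C$ and the point mass at zero suffices. Otherwise let $S=\lfloor\sqrt n\rfloor$, and let $\delta$ be the relevant upper bound of Theorem 5.1. Then $\delta\ge1/d$ and $k_S\ge ck_n$, so it is enough to achieve risk $O(\delta)$.

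Log-concavity gives $\pi(\|x\|^4)\le Cd^2$ by Borell's moment inequality. Projection onto the ball of radius $R=Cd^2$ therefore moves $\pi$ by at most $1/d\le\delta$ in $W_2$. Project the samples and the $2^S$ surrogates onto this ball. Write $\pi'$ for the projected target and $\nu_i$ for the projected surrogates.

Let $\mathcal B_i$ be the set of distributions on the ball within $W_2$ distance $\delta$ of $\nu_i$. These sets are convex and weakly compact. Since projection is 1-Lipschitz, $\pi'\in\mathcal B_{i^*}$ for some $i^*$.

On the ball, $W_2^2\le4R^2\,\mathrm{TV}$. So if $W_2(\nu_i,\nu_j)\ge3\delta$, the sets $\mathcal B_i$ and $\mathcal B_j$ are separated in total variation by

$$
\tau:=\frac{\delta^2}{4R^2}\ge cd^{-6}.
$$

For each such pair, the minimax theorem provides a continuous function $f_{ij}$ with values in $[0,1]$ such that

$$
\mu(f_{ij})-\mu'(f_{ij})\ge\tau/2\qquad\text{for all }\mu\in\mathcal B_i,\ \mu'\in\mathcal B_j.
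$$

The estimator returns the first $\nu_j$ for which some member of $\mathcal B_j$ matches the empirical means of all these functions to within $\tau/5$. If there is none, it returns $\nu_1$.

By Hoeffding's inequality, all the empirical means are within $\tau/5$ of their values under $\pi'$, except with probability at most

$$
2\cdot4^S\exp(-2n\tau^2/25)\le e^{-d}.
$$

Outside this exceptional event, $i^*$ qualifies. No $j$ with $W_2(\nu_{i^*},\nu_j)\ge3\delta$ qualifies, because $2\tau/5<\tau/2$. The output is then within $5\delta$ of $\pi$. On the exceptional event the error is at most $R+\sqrt d$, which adds at most $\delta$ to the risk for large $d$. ∎
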